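# Robust Fitting of Mixture Regression Models on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of a fixed number of linear regressions whose proportions and scale ratios are bounded below by known constants. The error law is unknown within a finite list of normal and Student $t$ laws. The $n$ design points in $\mathbb R^p$ are arbitrary, and an adversary who has seen the sample introduces $k$ outliers. Consider the vector of total variation distances between the fitted and true response laws at the design points. For any fixed $\delta>0$ and known $k$, we construct an estimate for which this vector lies, with high probability, within squared Euclidean distance $O(p)$ of the $\ell_1$ ball of radius $(2+\delta)k$. The bound involves neither $n$, the leverages, the size of the coefficients, nor the separation of the components. Conversely, on every design, two parameters whose distance vector is close to the $\ell_1$ ball of radius $2k$ can be confused by changing $k+O(\sqrt k)$ responses. When $k$ is unknown, the bound becomes $O(p+\log\log k)$, and on some designs the iterated logarithm is unavoidable. The estimates solve min–max problems, and no efficient algorithm is claimed.

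**Key words:** Adaptation; Breakdown point; Fixed design; Leverage points; Mixture regression models; Outliers.

## 1 Introduction

A mixture of regressions describes a population in which several unobserved groups respond differently to the same covariates. Those covariates are often far from a regular random sample. An experimenter may have chosen them, some may be rarely active, and a few observations of high leverage may carry most of the information. The number of outliers that a fit can bear then depends on the design and on the positions of the regression planes.

We work with the following model. The points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are fixed. The responses $y_i$ are independent with densities $f_{\theta_0}(\cdot\mid\mathbf x_i)$, where

$$f_\theta(y\mid\mathbf x)=\sum_{j=1}^m\frac{\pi_j}{\sigma_j}f\Big(\frac{y-\mathbf x^T\beta_j}{\sigma_j}\Big).\tag{1.1}$$

The parameter $\theta=(f;\pi_j,\beta_j,\sigma_j,\ j\le m)$ ranges over the set $\Theta$ defined by

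$$f\in\mathcal F,\qquad \pi_j\ge\pi_*,\quad \sum_j\pi_j=1,\qquad \sigma_j>0,\quad \sigma_j/\sigma_l\ge\kappa .\tag{1.2}$$

Here $\pi_*\in(0,1/m]$ and $\kappa\in(0,1]$ are given, and $\mathcal F$ is a finite set whose members are standard normal or $t_\nu$ densities, $\nu>0$. The scale constraint is that of Hathaway (1985). The coefficients and the overall scale are unrestricted, and components may coincide.

After seeing the sample, an adversary changes $k_1$ responses, adds $k_2$ arbitrary pairs $(\mathbf x,y)$, and deletes $k_3$ pairs. We say that there are *at most $k$ outliers* if $k_1+k_2+2k_3\le k$. Added points may have any leverage. Replacing a whole pair counts as three outliers.

Bai, Yao, and Boyer (2012) made the EM algorithm robust by using a bounded score in its M step. They proved that a consistent root exists for clean, independent and identically distributed data with normal errors. They also pointed to three difficulties. They could not express their conditions in terms of the covariates. The usual breakdown point ignores the configuration of the clusters. Finally, trimmed likelihood (Neykov et al., 2007) needs a trimming level, which costs efficiency when too high and fails when too low. Later proposals use $t$ errors (Yao, Wei, and Yu, 2014), trimming with a model for the covariates (García-Escudero et al., 2017), or a log-truncated likelihood (Zhang and Hao, 2026). The last has a local guarantee of order $\sqrt{p\log n/n}$ for sub-Gaussian covariates and a correctly specified model.

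More is known for a single regression. Gao (2020) obtained the minimax rate under contamination for Gaussian covariates. When outliers occur at random positions, Chen et al. (2021) allow general designs, and Diakonikolas et al. (2026) show that the rate depends on the tails of the covariates. Müller (1995) studied breakdown for fixed designs.

In this article, we identify a quantity that governs robust estimation in (1.1)–(1.2) on every design. We prove upper and lower bounds in terms of it, and we find the worst-case cost of not knowing the number of outliers. To our knowledge, such a description is new even for $m=1$.

Section 2 defines the estimates and states the theorems. Section 3 applies them to three examples, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Robust Mixture Regression on an Arbitrary Design

### 2.1 The existing guarantees

Write

$$h(\mathbf x;\theta,\theta')=\tfrac12\int|f_\theta(y\mid\mathbf x)-f_{\theta'}(y\mid\mathbf x)|\,dy,\qquad h_i(\theta,\theta')=h(\mathbf x_i;\theta,\theta').$$

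Sums over $i$ always refer to the original design. By Lemma A.3, $h$ is equivalent to the Hellinger distance in our model.

The closest general results are those for $\rho$-estimators (Baraud, Birgé, and Sart, 2017; for mixtures, Lecestre, 2023) and for total variation estimators (Yatracos, 1985; Baraud, 2021). In terms of a Vapnik–Chervonenkis (VC) index $V$ of the model, they give bounds of the respective forms

$$\sum_ih_i^2\lesssim k+V\log n\qquad\text{and}\qquad\sum_ih_i\lesssim k+\sqrt{Vn}.\tag{2.1}$$

Both can be far from the truth. Suppose that an alternative has $h_i=n^{-1/8}$ at $n^{1/2}$ design points and $h_i=0$ elsewhere, as can happen with a weak and rarely active covariate. The first bound excludes it only when $k\lesssim n^{1/4}$, and the second never does. Our results exclude it, for fixed $p$, whenever $k=o(n^{3/8})$.

The reason is that outliers act on the vector $(h_i)$ in $\ell_1$, while sampling noise acts in $\ell_2$. For $s\ge0$ we therefore define

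$$\Delta_s^2(\theta,\theta')=\min\Big\{\sum_i\big(h_i(\theta,\theta')-a_i\big)_+^2:\ a_i\ge0,\ \sum_ia_i\le2s\Big\}.\tag{2.2}$$

Thus $\Delta_s$ is the Euclidean distance from $(h_i)$ to the $\ell_1$ ball of radius $2s$. A bound $\Delta_s^2\le B$ implies both $\sum h_i^2\le4s+2B$ and $\sum h_i\le2s+\sqrt{nB}$.

### 2.2 The proposed estimates

Fix $\delta\in(0,1]$ and $\lambda\in(0,1]$. Given $\theta,\theta'$ and $\mathbf x$, let $h=h(\mathbf x;\theta,\theta')$, and let $\tau$ be the largest of the $2m$ scales in $\theta$ and $\theta'$. Define

$$w=\min(h,\lambda),\qquad \psi(y)=\operatorname{clip}\Big[\frac{\tau\{f_{\theta'}(y\mid\mathbf x)-f_\theta(y\mid\mathbf x)\}}{c_\delta h}\Big],$$

where $\operatorname{clip}(z)=\max\{-1,\min(1,z)\}$, and $\psi=0$ if $h=0$. The constant $c_\delta\in(0,1]$ is fixed small enough that

$$\tfrac12\int\psi\,(f_{\theta'}-f_\theta)\,dy\ge\frac h{1+\delta}\qquad\text{for all }\mathbf x,\theta,\theta'.\tag{2.3}$$

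Lemma A.3 shows that this is possible. Summing over the observed pairs, set

$$U_\lambda(\theta,\theta')=\sum_{(\mathbf x,y)}\Big[\frac w2\Big\{\psi(y)-\int\psi f_\theta\Big\}-\frac{w^2}{4(1+\delta)}\Big],\qquad R_\lambda(\theta)=\sup_{\theta'\in\Theta}U_\lambda(\theta,\theta').$$

**Estimate 1.** Let $\hat\theta_\lambda$ be any point of $\Theta$ with $R_\lambda(\hat\theta_\lambda)\le\inf R_\lambda+1$.

Clipped tests go back to Huber (1965), and the min–max form follows Baraud et al. (2017) and Baraud (2021). The ingredient that matters here is the weight $w$. An observation counts in proportion to its ability to separate the two fits, up to the cap $\lambda$. No observation is discarded because of its leverage.

**Estimate 2.** Given $t\ge0$, let $b_j=C_0\{p+t+\log(j+2)\}$ for a sufficiently large constant $C_0$, and put

$$\hat k(\theta)=\sup_{j\ge0}2^j\{R_{2^{-j}}(\theta)-b_j\}_+ .$$

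Let $\tilde\theta$ be any point of $\Theta$ with $\hat k(\tilde\theta)\le\inf\hat k+1$.

One can read $\hat k(\theta)$ as the number of outliers needed to reconcile $\theta$ with the data. Estimate 2 uses no trimming level.

### 2.3 Finite-sample results

All results assume (1.1)–(1.2). Unless stated otherwise, positive constants $c,C$ depend only on $m,\pi_*,\kappa,\mathcal F$ and $\delta$. They do not depend on $n$, $p$, $\lambda$, $\theta_0$ or the design.

**Theorem 2.1.** *There is a constant $C$ with the following property. For every design, $\theta_0\in\Theta$, $\lambda\in(0,1]$ and $t\ge0$, with probability at least $1-e^{-t}$, simultaneously for all $k$ and all contaminations with at most $k$ outliers,*

$$\sum_i\rho_\lambda\{h_i(\hat\theta_\lambda,\theta_0)\}\le2(1+\delta)\lambda k+C(p+t).\tag{2.4}$$

*Here $\rho_\lambda(h)=\frac12\min(h,\lambda)^2+\lambda(h-\lambda)_+$ is Huber's function. If $k$ is known and $\lambda=\min\{1,C(p+t)/(2\delta k)\}$, then (2.4) implies*

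$$\Delta^2_{(1+2\delta)k}(\hat\theta_\lambda,\theta_0)\le6C(p+t)/\delta.\tag{2.5}$$

So one estimate satisfies both bounds in (2.1), with $V$ replaced by $p$ and without the logarithm.

**Theorem 2.2.** *For every design, $\theta_0\in\Theta$ and $t\ge0$, with probability at least $1-e^{-t}$, simultaneously for all $k$ and all contaminations with at most $k$ outliers,*

$$\Delta^2_{(1+\delta)k}(\tilde\theta,\theta_0)\le C\{p+t+\log\log(k+3)\}.\tag{2.6}$$

Both theorems remain true, with the same proofs, if the estimates are defined over any subset of $\Theta$ that contains $\theta_0$.

For the converse, call $\theta$ and $\theta'$ *$(k,\alpha)$-confusable* if there are randomized ways of changing at most $k$ responses, one under each parameter, after which the two error probabilities of every test sum to at least $\alpha$.

**Theorem 2.3.** *The following hold for every design, all $\theta,\theta'\in\Theta$ and all $s\ge0$.*

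*a) If $\Delta_s(\theta,\theta')\le c$ and $k\ge s+3\sqrt s$, then $\theta$ and $\theta'$ are $(k,2/3)$-confusable.*

*b) If $t\ge1$, $\Delta_s^2(\theta,\theta')\le ct$ and $k\ge s+C(\sqrt{st}+t)$, then they are $(k,e^{-t}/4)$-confusable.*

*c) If the design has rank $p$, then even without outliers every estimate $\check\theta$ satisfies $\sup_{\theta_0}\mathrm E\,\Delta_0^2(\check\theta,\theta_0)\ge cp$.*

The next result shows that the extra term in (2.6) is a real cost of adaptation, in the sense of Lepski (1991).

**Theorem 2.4.** *For each $p$ there are designs of arbitrarily large size $n$ with the following property. For every estimate $\check\theta$ that is not given $k$, there are $\theta_0\in\Theta$, $k\le n$ and a way of changing at most $k$ responses such that*

$$P\{\Delta^2_{2k}(\check\theta,\theta_0)\ge c\log\log n\}\ge1/3 .$$

When $k$ is given, the same loss is $O_P(p)$, by (2.5) with $\delta=1/2$.

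## 3 Examples

**Example 1 (the number of outliers that a design can bear).** Fix $p$ and take any sequence of designs. Let $\Theta_n\subset\Theta$, let $d_n$ be a pseudometric on $\Theta_n$, and let $\eta_n>0$ be a target accuracy. Put

$$J_n(s)=\inf\{\Delta_s(\theta,\theta'):\ \theta,\theta'\in\Theta_n,\ d_n(\theta,\theta')\ge\eta_n\}.$$

Call an accuracy $\eta_n'$ *attainable* if some estimate has $P\{d_n(\check\theta,\theta_0)\ge\eta_n'\}\to0$, uniformly over $\theta_0\in\Theta_n$ and over contaminations with at most $k_n$ outliers.

**Corollary 3.1.** *If $J_n\{(1+\delta)k_n\}\to\infty$ for some $\delta>0$, then $\eta_n$ is attainable. If $k_n\to\infty$ and $\eta_n/2$ is attainable, then $J_n\{(1-\delta)k_n\}\to\infty$ for every $\delta\in(0,1)$.*

For an illustration, take $p=1$ and $x_i=(n/i)^{1/a}$ with $0<a<1$. Let the scales equal one and the slopes be at least one apart, and let $d$ be the Hausdorff distance between two sets of slopes. Lemma A.6 gives $h_i\gtrsim\min(1,x_id)$, so $h_i\ge c$ at $\lfloor nd^a\rfloor$ points when $d\le1$. Increasing the largest slope by $d$ gives $\sum h_i\le nd^a/(1-a)$. Hence the optimal accuracy is of order $(k_n/n)^{1/a}$ when $k_n\to\infty$ and $k_n=o(n)$. This is much smaller than $k_n/n$, and the gain comes from the high leverage points.

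**Example 2 (regular designs of growing dimension).** Suppose $p+t\le n$ and take $\lambda=\sqrt{(p+t)/n}$, which does not involve $k$.

**Corollary 3.2.** *On the event of Theorem 2.1,*

$$\frac1n\sum_ih_i(\hat\theta_\lambda,\theta_0)\le2(1+\delta)\frac kn+C\sqrt{\frac{p+t}n}.$$

*Let $\sigma$ be the largest true scale. Suppose also that, for some $\eta>0$, every unit vector $\mathbf u$ has $|\mathbf x_i^T\mathbf u|\ge\eta$ for all but $n/(2m^2)$ indices, and that the true $\beta_j$ are at least $\sigma/\eta$ apart. Then, for each $j$,*

$$\min\Big\{1,\frac\eta\sigma\min_l\|\hat\beta_l-\beta_j\|\Big\}\le C\Big(\sqrt{\frac{p+t}n}+\frac kn\Big).$$

Standard normal covariates satisfy the design condition with high probability, with constant $\eta$, once $n\ge Cp$. A separated mixture can then be estimated at the rate that is minimax for a single regression (Gao, 2020).

**Example 3 (breakdown).** Likelihood estimates of mixtures can break down under very few outliers (Hennig, 2004). Let $g\ge1$ be the smallest number of design points outside a hyperplane through the origin, and let $B$ be the right side of (2.6).

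**Corollary 3.3.** *If $2(1+\delta)k<\pi_*g-\sqrt{gB}$, then on the event of Theorem 2.2, $\tilde\theta$ stays in one compact subset of $\Theta$ under all contaminations with at most $k$ outliers. Conversely, suppose that a component of $\theta_0$ has proportion $\pi_*$, and that $k\ge s+3\sqrt s$ with $s=\pi_*g/2$. Then $\theta_0$ is $(k,2/3)$-confusable with parameters that have arbitrarily large coefficients.*

The worst-case threshold is therefore asymptotic to $\pi_*g/2$ when $g/p\to\infty$.

## 4 Discussion

In model (1.1)–(1.2), the effects of leverage, overlap of the components and outliers are all captured by $\Delta_k$. Not knowing $k$ adds at most $O(\log\log k)$ to the bound on its square, and this order is attained on some designs.

The results have several limits. The constants come partly from compactness arguments and are not explicit. This includes the tuning constants $c_\delta$ and $C_0$. We give no efficient way to compute the estimates. The lower bounds use changed responses, so the charges for added and deleted pairs need not be sharp. When $p$ grows, the terms in $k$ and $p$ are shown to be necessary separately, and not jointly on every design. Vanishing proportions and a nonparametric error law are not covered.

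## Appendix

The symbols $\lesssim$ and $\asymp$ hide constants of the kind described in Section 2.3. We use the following published results.

**T1** (curve selection; Łojasiewicz, 1965). A point in the closure of a semianalytic set is the value at $z=0$ of a real analytic arc that lies in the set for small $z>0$.

**T2** (Warren, 1968). If $s\ge d$, then $s$ polynomials of degree at most $D$ on $\mathbb R^d$ realize at most $(4eDs/d)^d$ sign vectors in $\{-1,1\}^s$. Consequently, a class of sets has VC dimension $O(d)$ if membership of each point is decided by boundedly many polynomial inequalities of bounded degree in $d$ parameters (Goldberg and Jerrum, 1995).

**T3** (van der Vaart and Wellner, 1996, Theorem 2.6.7). Functions bounded by one whose subgraphs have VC dimension $V\ge1$ have $L_2(Q)$ covering numbers at most $(2/\varepsilon)^{CV}$, for all probability measures $Q$ and all $\varepsilon\le1$.

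**T4** (chaining; Vershynin, 2018, Theorem 8.1.6). Suppose that $T\subset\mathbb R^n$ contains $0$, lies in the ball of radius $r$, and has $\varepsilon r$-covering numbers at most $(2/\varepsilon)^V$ for $\varepsilon\le1$. For independent random signs $e_i$ and $q\ge1$, the $L_q$ norm of $\sup_{u\in T}|\sum e_iu_i|$ is at most $Cr(\sqrt V+\sqrt q)$.

Lemmas A.1–A.3 show that $h$ is equivalent to the clipped norm of a polynomial in the parameters. Lemma A.4 bounds the local entropy of clipped polynomials independently of the design. Lemma A.5 combines the two.

Comparisons of mixtures through moments appear in Wu and Yang (2020), and the use of Hilbert's basis theorem in Belkin and Sinha (2010). Gassiat and van Handel (2014) and Doss et al. (2023) bound the local entropy of location mixtures with bounded parameters.

### Polynomial description of the distance

Fix $f\in\mathcal F$ and write $f_{\mu,\sigma}(y)=\sigma^{-1}f\{(y-\mu)/\sigma\}$. The characteristic function of $f_{0,\sigma}$ has the form

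$$A_\sigma(\omega)+\ell(\omega)B_\sigma(\omega).$$

Here $A$ and $B$ are even and entire in $\omega$, and jointly analytic in $(\sigma,\omega)$. Their Taylor coefficients in $\omega$ are real polynomials in $\sigma,\sigma^\nu,\log\sigma$. For the normal law, $B=0$. For $t_\nu$, this is the series expansion of $z^{\nu/2}K_{\nu/2}(z)$, with $\ell(\omega)=\omega^\nu\log|\omega|$ if $\nu$ is an even integer and $\ell(\omega)=|\omega|^\nu$ otherwise. In neither case does $\ell$ agree with a meromorphic function near zero.

A *signed system* is a list $\xi=(a_j,\mu_j,\sigma_j)$ of at most $3m$ terms, with real $a_j$. Put

$$g_\xi=\sum_ja_jf_{\mu_j,\sigma_j},\qquad\chi(\xi)^2=\int\frac{g_\xi^2}{\sum_jf_{\mu_j,\sigma_j}}.$$

For a real polynomial $q$, let

$$L^A_\xi q=\sum_ja_j\{A_{\sigma_j}(-\mathrm i\,d/d\mu)q\}(\mu_j),$$

and define $L^B_\xi$ likewise. These functionals are real, and they commute with translations. The *moments* $L^A_\xi\mu^r$ are, up to nonzero factors, the Taylor coefficients of $E^A(\omega)=\sum_ja_je^{\mathrm i\omega\mu_j}A_{\sigma_j}(\omega)$, and similarly for $B$. Let $M_D(\xi)$ be the Euclidean norm of the moments of both kinds with $r\le D$.

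**Lemma A.1.** *There is an integer $D_0$ such that, for $D\ge D_0$ and $(\mu_j,\sigma_j)$ in a compact subset of $\mathbb R\times(0,\infty)$,*

$$\|g_\xi\|_\infty+\chi(\xi)\lesssim\|g_\xi\|_1\asymp M_D(\xi).$$

*The constants may depend on $D$ and the compact set, but $D_0$ does not.*

*Proof.* The moments are polynomials in $a_j,\mu_j,\sigma_j,\sigma_j^\nu,\log\sigma_j$. By Hilbert's basis theorem, those of order at most some $D_0$ generate the ideal of all of them. By homogeneity in $(a_j)$ and compactness, it suffices to work near one system $\xi_0$.

For $t$ errors let $\phi=cf$. For normal errors let $\phi(y)=c\exp\{-2y^2/(3\bar\sigma^2)\}$, where $\bar\sigma$ is the largest scale in $\xi_0$. If $c$ is small, then $\phi\le\sum_jf_{\mu_j,\sigma_j}$ near $\xi_0$. Define two Hilbert norms by

$$\|g\|_H^2=\int g^2/\phi+\int(g')^2,\qquad\|g\|_0^2=\int|\hat g(\omega)|^2e^{-\omega^2}d\omega .$$

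Then $\|g_\xi\|_0\lesssim\|g_\xi\|_1\lesssim\chi(\xi)\le\|g_\xi\|_H$ and $\|g_\xi\|_\infty\lesssim\|g_\xi\|_H$. On a complex neighborhood of $\xi_0$, both $g_\xi/\sqrt\phi$ and $g_\xi'$ are holomorphic in $\xi$ and dominated by a square integrable function. So $\xi\mapsto g_\xi$ is analytic in the norm $\|\cdot\|_H$, and $\|g_\xi\|_H^2$, $\|g_\xi\|_0^2$ and $M_D^2(\xi)$ are real analytic. It remains to show that these three functions are comparable.

Along an analytic arc through $\xi_0$, write $g_{\xi(z)}=\sum_lz^lg_l$. Let $l_0\le\infty$ be the first index with $g_l\ne0$. Both squared norms vanish to order $2l_0$. Also $\hat g_l=E^A_l+\ell E^B_l$, where the entire functions $E^A_l,E^B_l$ are the coefficients of $z^l$ in $E^A,E^B$. Since $\ell$ is not meromorphic, $g_l=0$ exactly when both of them vanish. So the least order of vanishing among all moments is $l_0$. By the choice of $D_0$, the function $M_D^2$ also vanishes to order $2l_0$.

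Let $F$ and $G$ be any two of the three functions. If $F\lesssim G$ fails in every neighborhood of $\xi_0$, then $(\xi_0,0)$ lies in the closure of $\{(\xi,u):u>0,\ G(\xi)<uF(\xi)\}$. Then T1 gives an arc along which $G$ vanishes to higher order than $F$, a contradiction. ∎

Now fix $D=2^{3m}(D_0+1)$. For polynomials of degree at most $D$, define

$$\|q\|_\xi^2=\sum_j\sum_{r\le D}q^{(r)}(\mu_j)^2,\qquad\|\xi\|_*=\sup_{\|q\|_\xi\le1}\max(|L^A_\xi q|,|L^B_\xi q|).$$

**Lemma A.2.** *If all scales lie in $[1/K,K]$, then*

$$\|g_\xi\|_\infty+\chi(\xi)\lesssim\|g_\xi\|_1\asymp\|\xi\|_*,$$

*with constants that may depend on $K$ but not on the locations.*

*Proof.* It suffices to show that every sequence of systems has a subsequence along which the inequalities hold with some constants. Pass to a subsequence along which each difference $\mu_j-\mu_l$ is bounded or tends to $\pm\infty$. This splits $\xi$ into clusters $\xi^b$ of bounded diameter, whose centers $c_b$ move apart. Lemma A.1 applies to each cluster after translation.

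Let $\eta=\max_b\|g_{\xi^b}\|_1$. Summing over the clusters shows that all four quantities in the statement are $O(\eta)$. We must bound $\|g_\xi\|_1$ and $\|\xi\|_*$ below. After translating and passing to a further subsequence, the maximum is attained by a cluster $\xi^0$ with $c_0=0$, and the other centers satisfy $|c_1|\le|c_2|\le\cdots$.

For any set $E$, the Cauchy–Schwarz inequality gives

$$\int_E|g_{\xi^b}|\le\chi(\xi^b)\Big(\int_E\sum_{j\in\xi^b}f_{\mu_j,\sigma_j}\Big)^{1/2}.$$

Apply this to $\xi^0$ outside $[-T,T]$ and to the other clusters inside $[-T,T]$. For large fixed $T$, we eventually have

$$\|g_\xi\|_1\ge\eta/2.\tag{A.1}$$

Next, for $r\le D_0$, put

$$q_r(\mu)=\mu^r\prod_{b\ge1}(1-\mu/c_b)^{e_b},\qquad e_b=2^{b-1}(D_0+1).$$

Its degree is at most $D$, and its coefficients tend to those of $\mu^r$. Expand $q_r(c_b+z)$ in powers of $z$, for $b\ge1$. The factor with index $b$ is $(-z/c_b)^{e_b}$, and later factors have bounded coefficients. The earlier factors, including $\mu^r$, have total degree at most $e_b-1$, so their product has coefficients $O(|c_b|^{e_b-1})$. Hence all coefficients of $q_r(c_b+z)$ tend to zero.

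It follows that $\|q_r\|_\xi=O(1)$ and $L^A_\xi q_r=L^A_{\xi^0}\mu^r+o(\eta)$, and likewise for $B$. Since $M_{D_0}(\xi^0)\gtrsim\eta$, we obtain $\|\xi\|_*\gtrsim\eta$. ∎

The quantities $h,w,\psi$ are unchanged by a common rescaling of responses and parameters. From now on we assume that the largest scale in $\theta_0$ is one.

**Lemma A.3.** *Given $\theta_0$, there is a map $u:\Theta\to\mathbb R^d$ with $d\le Cp$, and for each $\mathbf x$ a polynomial map $v_{\mathbf x}$ of bounded degree with boundedly many coordinates, such that the following hold. Write $v=v_{\mathbf x}\{u(\theta)\}$ and $h=h(\mathbf x;\theta_0,\theta)$.*

*a) $h\asymp\min(1,\|v\|)$.*

*b) There is a constant $c_0\in(0,1)$ such that, on the set where $0<\|v\|\le c_0$, the scales of $\theta$ are bounded, and $G=(f_\theta-f_{\theta_0})/\|v\|$ is a bounded $C$-Lipschitz function of $v/\|v\|$, in both $L_1$ and $L_\infty$.*

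*c) $\int(f_\theta-f_{\theta_0})^2/(f_\theta+f_{\theta_0})\lesssim h^2$.*

*d) Inequality (2.3) holds if $c_\delta$ is small enough.*

*Proof.* We first claim that there are constants $c,K$ such that $h\le c$ has three consequences: the two error laws agree, all scales lie in $[1/K,K]$, and every location of either mixture is within $K$ of a location of the other.

Otherwise there is a sequence of pairs with $h\to0$ that violates one of these, with $K\to\infty$. Standardize an offending component to location zero and scale one. Along a subsequence, each component converges vaguely to a location-scale density, a point mass or zero. The limits of the two mixtures coincide. The limit of the mixture containing the standardized component is nonzero and absolutely continuous. So some component of the other mixture has a finite limiting location and a positive, finite limiting scale. Comparing tails shows that the error laws agree. Together with (1.2), this is a contradiction.

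Call $\theta$ *compatible* if it has the error law of $\theta_0$ and its scales lie in $[1/K,K]$. Let $\iota(\theta)$ be $0$ in that case and $1$ otherwise. Let $u(\theta)$ list $\iota$ and all $\pi_j,\beta_j,\sigma_j,\sigma_j^\nu,\log\sigma_j$.

Let $\xi$ be the system with terms $(\pi_j,\mathbf x^T\beta_j,\sigma_j)$ from $\theta$, together with the corresponding terms from $\theta_0$ with negative weights. Form $L^A$ and $L^B$ with the error law of $\theta_0$. Let $\|q\|_\circ$ be defined like $\|q\|_\xi$ but from the locations of $\theta_0$ only, and let $(q_l)$ be an orthonormal basis for this norm. Define

$$v=\big(\iota,\ (L^A_\xi q_l)_l,\ (L^B_\xi q_l)_l\big).$$

The $q_l$ do not depend on $\theta$, so $v$ is a polynomial in $u(\theta)$ of bounded degree.

If $\theta$ is incompatible, then $\|v\|\ge1$ and $h>c$. If it is compatible, then $\|q\|_\circ\le\|q\|_\xi$ and Lemma A.2 give $h\lesssim\|v\|$. If $h\le c$, then Taylor's formula gives $\|q\|_\xi\lesssim\|q\|_\circ$, so $\|v\|\lesssim h$. This proves (a).

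For (b), note that $\|v\|\le c_0<1$ forces compatibility. Apply Lemma A.2 to $G$, and to the difference $G-G'$ for two parameters. The latter is a system of $3m$ terms whose norm $\|\cdot\|_*$ is at most $\big\|v/\|v\|-v'/\|v'\|\big\|$.

Part (c) follows from Lemma A.2 and $\pi_j\ge\pi_*$ when $h\le c$. It is trivial otherwise.

For (d), let $g=f_\theta-f_{\theta_0}$, so that $0\le|g|-\psi g\le\min(|g|,c_\delta h/\tau)$. Use the second bound within distance $T\tau$ of the $2m$ locations. Elsewhere use the first bound, the Cauchy–Schwarz inequality and (c). This gives

$$\int(|g|-\psi g)\le4mTc_\delta h+Ch\max_{f\in\mathcal F}\Big(\int_{|y|>T}f\Big)^{1/2}.$$

Choose $T$ large and then $c_\delta$ small. Since $\theta_0$ was arbitrary, (2.3) follows. ∎

### An entropy bound that does not depend on the design

The next proof combines the usual random separation argument for packing numbers with a thinned version of the Cauchy sketch of Indyk (2006).

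**Lemma A.4.** *Let $P_1,\dots,P_n$ be nonnegative polynomials of degree at most $D'$ on $\mathbb R^d$, and let $\lambda,r>0$ and $0<\varepsilon\le1$. Among the vectors $(\min\{\sqrt{P_i(u)},\lambda\})_{i\le n}$ of norm at most $r$, every $\varepsilon r$-separated set has at most $(2/\varepsilon)^{Cd}$ elements, where $C$ depends only on $D'$.*

*Proof.* Rescale so that $\lambda=1$, and let $L=64/\varepsilon^2$. Take independent random variables $N_i$ (Poisson with mean $r^{-2}$), $Y_i$ (standard Cauchy) and $\zeta$ (uniform on $[-2L,2L]$). Put

$$S(u)=\sum_iN_iY_iP_i(u).$$

Let $u,u'$ give two members of the separated set, and write $a_i=\min\{P_i(u),1\}$ and $a_i'=\min\{P_i(u'),1\}$. Then $\sum a_i\le r^2$, $\sum a_i'\le r^2$ and $\sum|a_i-a_i'|\ge\varepsilon^2r^2$. By symmetry, assume that $\sum(a_i'-a_i)_+\ge\varepsilon^2r^2/2$.

At most $r^2$ indices have $a_i=1$. So, with probability at least $1/e$, $N_i=0$ for all of them. Condition on this event. The variable $X=\sum N_i(a_i'-a_i)_+$ does not involve those indices. Its mean $\mu$ lies in $[\varepsilon^2/2,1]$, and $\mathrm EX^2\le2\mu$. The Paley–Zygmund inequality gives $P(X\ge\varepsilon^2/4)\ge\varepsilon^2/16$.

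Given $(N_i)$, the difference $S(u)-S(u')$ is Cauchy with scale at least $X$. Therefore

$$P\{|S(u)-S(u')|\ge\varepsilon^2/4\}\ge\varepsilon^2/32 .$$

Likewise, $S(u)$ is conditionally Cauchy with a scale whose mean is at most one, so $P\{|S(u)|>L\}\le1/L=\varepsilon^2/64$. Removing the conditioning, we find that $\zeta$ falls strictly between $S(u)$ and $S(u')$ with probability at least $c\varepsilon^6$.

Take $M$ members of the separated set and $s=\max\{d,\lceil2\log M/(c\varepsilon^6)\rceil\}$ independent copies of the polynomial $S-\zeta$. With positive probability, they give the $M$ members distinct sign vectors without zeros. By T2, the number $x=(\log M)/d$ satisfies $e^x\le C(1+x)\varepsilon^{-6}$. Hence $x\le C\log(2/\varepsilon)$. ∎

Let $w_i(\theta)$ and $\psi_{i,\theta}$ be the weight and score for the pair $(\theta_0,\theta)$ at $\mathbf x_i$. On the clean sample, define

$$Z_\lambda=\sup_{\theta\in\Theta}\sum_i\Big[\frac{w_i(\theta)}2\{\psi_{i,\theta}(y_i)-\mathrm E\psi_{i,\theta}(y_i)\}-\frac{w_i(\theta)^2}8\Big].$$

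The summands are continuous in $\theta$, so $Z_\lambda$ is measurable.

**Lemma A.5.** *For all $t\ge0$, $P\{Z_\lambda>C(p+t)\}\le e^{-t}$.*

*Proof.* Let $\bar w=\min(\|v\|,c_0\lambda)$, so that $\bar w\asymp w$ by Lemma A.3. Write $w\psi=\bar w\,\gamma_\theta(\mathbf x,y)$, with $\gamma_\theta=0$ when $v=0$. Then $|\gamma_\theta|\le C$.

*Step 1: the entropy of $\gamma_\theta$.* Let $\mathbf x$ range over the design. Call a family of functions of $(\mathbf x,y)$ *tame* if it is bounded by a constant and its $L_2(Q)$ covering numbers are at most $(2/\varepsilon)^{Cp}$ for every $Q$ and every $\varepsilon\le1$. By T2 and T3, the following families, indexed by $\theta$, are tame for any constant $C_1$:

- the indicators of $v=0$ and of $\|v\|\le c_0$;
- the coordinates of $v/\|v\|$ (set to zero if $v=0$), $\min(\|v\|/\lambda,C_1)$ and $\min(\tau,C_1)$;
- each of the $2m$ component terms of $\tau f_\theta$ and $\tau f_{\theta_0}$, truncated at $C_1$;
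- each of the $m$ component terms of $f_\theta/f_{\theta_0}$, truncated at one.

For the last two items, an inequality $\alpha f\{(y-\mathbf x^T\beta)/\sigma\}>s$ is polynomial in $1/\sigma$, $\beta/\sigma$ and one further parameter. That parameter is $\log\alpha$ for the normal law and $\alpha^{2/(\nu+1)}$ for $t_\nu$.

The last item shows that $\min(1,f_\theta/f_{\theta_0})$ is tame. Since $h=1-\int\min(1,f_\theta/f_{\theta_0})f_{\theta_0}\,dy$, Jensen's inequality shows that $h$ is tame too.

We claim that, at each $(\mathbf x,y)$, $\gamma_\theta$ is a $C$-Lipschitz function of these boundedly many quantities if $C_1$ is large. Because $\gamma_\theta$ is bounded and the indicators are in the list, we may treat the two nontrivial regions separately.

Suppose that $0<\|v\|\le c_0$. Put $\alpha=h/\|v\|=\|G\|_1/2\asymp1$ and $z=\|v\|/\lambda$. Then

$$\gamma_\theta=\frac{\min(\alpha z,1)}{\min(z,c_0)}\operatorname{clip}\Big\{\frac{\tau G(y)}{c_\delta\alpha}\Big\}.$$

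The first factor equals $\alpha$ for small $z$ and $1/c_0$ for large $z$. The claim follows from Lemma A.3(b).

Suppose that $\|v\|>c_0$. Then $h\ge c$ and $\gamma_\theta=c_0^{-1}\min(h/\lambda,1)\psi$. The factor $\min(h/\lambda,1)$ is $(1/c)$-Lipschitz on $h\ge c$. One of $\tau f_\theta$ and $\tau f_{\theta_0}$ is bounded by $1/\kappa$, so truncating their terms at $C_1\ge1+1/\kappa$ does not change $\psi$. The claim follows again.

Taking products of covers shows that $\{\gamma_\theta\}$ is tame.

*Step 2: local entropy.* Fix the responses, and consider the vectors $(w_i\psi_{i,\theta}(y_i))_i$ with $\|w(\theta)\|\le r$. By Lemma A.4, the corresponding vectors $\bar w(\theta)$ have an $\varepsilon r$-net of size $(2/\varepsilon)^{Cp}$. For each nonzero net point $\bar w^*$, cover $\{\gamma_\theta\}$ at radius $\varepsilon$ in $L_2(Q)$, where $Q$ gives $(\mathbf x_i,y_i)$ mass proportional to $(\bar w_i^*)^2$. For coordinatewise products,

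$$\|\bar w\gamma-\bar w^*\gamma^*\|\le C\|\bar w-\bar w^*\|+\|\bar w^*\|\,\|\gamma-\gamma^*\|_{L_2(Q)}\le C\varepsilon r .$$

So T4 applies with $V=Cp$.

*Step 3: peeling.* Let $W(r)$ be the supremum of $|\sum w_i\{\psi_{i,\theta}(y_i)-\mathrm E\psi_{i,\theta}(y_i)\}|$ over $\|w\|\le r$. Symmetrization and T4 bound its $L_q$ norm by $Cr(\sqrt p+\sqrt q)$. Apply Markov's inequality with $q=t+j+1$, and take a union bound. With probability at least $1-e^{-t}$,

$$W(2^j)\le C2^j\sqrt{p+t+j+1}\qquad\text{for all }j\ge0 .$$

If $2^{j-1}<\|w\|\le2^j$ with $j\ge1$, the sum defining $Z_\lambda$ is at most $W(2^j)-4^j/32\le C(p+t)$. If $\|w\|\le1$, it is at most $W(1)$. ∎

### Proofs of the theorems

**Proof of Theorem 2.1:** Exchanging $\theta$ and $\theta'$ preserves $w$ and changes the sign of $\psi$. By (2.3) and the identity $wh-w^2/2=\rho_\lambda(h)$,

$$(1+\delta)\{U_\lambda(\theta,\theta')+U_\lambda(\theta',\theta)\}\ge\sum_{(\mathbf x,y)}\rho_\lambda\{h(\mathbf x;\theta,\theta')\}.$$

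Since $0\le\rho_\lambda(h)\le\lambda$, it follows that for every $\theta$,

$$\sum_i\rho_\lambda\{h_i(\theta,\theta_0)\}\le(1+\delta)\{R_\lambda(\theta)+R_\lambda(\theta_0)\}+\lambda k_3.\tag{A.2}$$

On the clean sample, $R_\lambda(\theta_0)\le Z_\lambda$. Changing a response or adding a pair increases $U_\lambda$ by at most $\lambda$. Deleting a pair increases it by at most $5\lambda/4$. Thus

$$R_\lambda(\theta_0)\le Z_\lambda+\lambda k',\qquad k'=k_1+k_2+5k_3/4.\tag{A.3}$$

Now $R_\lambda(\hat\theta_\lambda)\le R_\lambda(\theta_0)+1$ and $2k'+k_3\le2k$. So the left side of (2.4) is at most $2(1+\delta)\lambda k+4Z_\lambda+2$, and Lemma A.5 gives (2.4).

For (2.5), let $B=C(p+t)$ and $a_i=(h_i-\lambda)_+$. If $\lambda=1$, all $a_i$ vanish. Otherwise (2.4) gives $\sum a_i\le2(1+\delta)k+B/\lambda=2(1+2\delta)k$. In both cases,

$$\sum(h_i-a_i)^2\le4(1+\delta)\lambda k+2B\le6B/\delta .\qquad∎$$

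**Proof of Theorem 2.2:** Let $\lambda_j=2^{-j}$. Apply Lemma A.5 with $t+2\log(j+2)$ in place of $t$. If $C_0$ is large, then with probability at least $1-e^{-t}$ we have $Z_{\lambda_j}\le b_j$ for all $j$. On this event, (A.3) gives $\hat k(\theta_0)\le k'$, so $R_{\lambda_j}(\tilde\theta)\le\lambda_j(k'+1)+b_j$.

Write $s=(1+\delta)k$, $h_i=h_i(\tilde\theta,\theta_0)$ and $F(\lambda)=\sum\rho_\lambda(h_i)-2\lambda s$. By (A.2), $F(\lambda_j)\le4b_j+2$ for every $j$.

If $\sum h_i\le2s$, then $\Delta_s=0$. Otherwise choose $\lambda\in(0,1]$ with $\sum(h_i-\lambda)_+=2s$. Then $\Delta_s^2\le\sum\min(h_i,\lambda)^2=2F(\lambda)$.

Let $J=\lceil\log_2(k+1)\rceil$. If $\lambda\ge\lambda_J$, choose $j\le J$ with $\lambda_j\le\lambda\le2\lambda_j$. Since $F(\lambda)/\lambda$ is nonincreasing, $F(\lambda)\le2(4b_J+2)$. If $\lambda<\lambda_J$, then $F(\lambda)\le F(\lambda_J)+2\lambda_Js\le4b_J+6$. In both cases (2.6) follows. ∎

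**Proof of Theorem 2.3:** Take a minimizer in (2.2) with $a_i\le h_i$. Let $f_i,f_i'$ be the two densities at $\mathbf x_i$. With $0/0=0$, set

$$q_i=f_i+\frac{a_i}{2h_i}(f_i'-f_i),\qquad q_i'=f_i'-\frac{a_i}{2h_i}(f_i'-f_i).$$

By independent maximal couplings, the adversary turns $f_i$ into $q_i$, or $f_i'$ into $q_i'$, changing response $i$ with probability $a_i/2$. If this would take more than $k$ changes, it gives up and changes nothing.

We have $q_i+q_i'=f_i+f_i'$ and $q_i'-q_i=(1-a_i/h_i)(f_i'-f_i)$. By Lemma A.3(c),

$$H_i^2:=1-\int\sqrt{q_iq_i'}\le C_2(h_i-a_i)^2 .$$

a) The total variation distance between $\prod q_i$ and $\prod q_i'$ is at most $\sqrt{2C_2}\,\Delta_s$, which is at most $1/9$ for small $c$. By Chebyshev's inequality, each adversary gives up with probability at most $1/9$. The two contaminated laws are therefore within total variation distance $1/3$.

b) Let $c\le1/(4C_2)$. First raise $a_i$ to $h_i$ wherever $C_2(h_i-a_i)^2>1/2$. This affects at most $t/2$ indices. Now $\prod(1-H_i^2)\ge\exp(-2C_2\Delta_s^2)\ge e^{-t/2}$. By Le Cam's inequality, the errors of any test between the product laws sum to at least $e^{-t}/2$. By Bernstein's inequality, each adversary gives up with probability at most $e^{-t}/8$ if $C$ is large.

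c) Let all components have unit scale and the same coefficient $\beta$. Give $\beta$ the prior $N\{0,(\mathbf X^T\mathbf X)^{-1}\}$, where $\mathbf X$ is the design matrix. Each error is conditionally normal given an independent precision $W_i$ of mean one. Reveal these precisions. The posterior law of $\mathbf x_i^T\beta$ is then normal with variance

$$V_i=\mathbf x_i^T\{\mathbf X^T\mathbf X+\mathbf X^T\operatorname{diag}(W)\mathbf X\}^{-1}\mathbf x_i\le1 .$$

Convexity of the matrix inverse gives $\sum\mathrm EV_i\ge p/2$. A shift of $f$ by $a$ has total variation distance at least $c\min(1,|a|)$ from $f$. Apply the triangle inequality to the fitted density and two independent posterior draws. This shows that the posterior mean of $h_i^2$ is at least $cV_i$. Summing over $i$ proves (c). ∎

**Proof of Theorem 2.4:** Fix $f\in\mathcal F$. Its shift by $a$ has total variation distance from $f$ between $c_1\min(1,|a|)$ and $|a|/2$. For $|a|\le1$, the chi-squared divergence of the shift from $f$ is at most $Ca^2$. Let $\theta(b)$ have all components equal, with unit scale and coefficient $b\mathbf e_1$.

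Fix an integer $M\ge\max(2,24/c_1)$, and let $L$ be large and even. For $l=1,\dots,L$, group $l$ of the design consists of $n_l=(2M)^{2l}$ copies of $z_l\mathbf e_1$, where $z_l=(4M)^{-l}$. Appending $\mathbf e_2,\dots,\mathbf e_p$ gives full rank without affecting the argument. Note that $n_lz_l=M^l$, $n_lz_l^2=4^{-l}$ and $\log n\asymp L$.

Put $\alpha^2=c_2\log L$ and $b_j=2^j\alpha$ for $L/2<j\le L$. Under $\theta(0)$, the adversary does nothing. Under $\theta(b_j)$, it couples the responses in the groups $l<j$ to their law under $\theta(0)$. The expected number of changes is at most $b_jM^{j-1}$. So the budget $k_j=\lceil2b_jM^{j-1}\rceil\le n$ is exceeded with probability $o(1)$, uniformly in $j$. If it is exceeded, the adversary changes nothing.

Ignore this exceptional event, and let $\Lambda_j$ be the likelihood ratio of the contaminated law to the law under $\theta(0)$. The remaining shifts are at most one for large $L$. The Cauchy–Schwarz inequality, applied in each coordinate, gives

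$$\mathrm E_0\Lambda_j\Lambda_{j'}\le\exp\Big(Cb_jb_{j'}\sum_{l\ge\max(j,j')}4^{-l}\Big)\le\exp\big(C_3\alpha^22^{-|j-j'|}\big).$$

Take $c_2=1/(2C_3)$. The pairs with $|j-j'|\le\log L$ form a fraction $O(\log L/L)$ of all pairs, and their terms are at most $\sqrt L$. All other terms are at most $1+o(1)$. So the average of the contaminated laws is at total variation distance $o(1)$ from the law under $\theta(0)$.

In group $j$, the distances between $\theta(0)$ and $\theta(b_j)$ sum to at least $c_1b_jM^j$. The allowance $4k_j\le12b_jM^{j-1}$ is at most half of this bound. Hence

$$\Delta_{2k_j}\{\theta(0),\theta(b_j)\}\ge\frac{c_1b_jM^j}{2\sqrt{n_j}}=\frac{c_1\alpha}2 .$$

Let $E$ be the event $\Delta_0\{\check\theta,\theta(0)\}<c_1\alpha/4$. If $P_0(E)\le2/3$, the theorem holds with $k=0$. Otherwise $E$ has probability at least $2/3-o(1)$ under one of the contaminated alternatives. On $E$, the triangle inequality gives $\Delta_{2k_j}\{\check\theta,\theta(b_j)\}\ge c_1\alpha/4$. Since $\alpha^2\asymp\log\log n$, the proof is complete. ∎

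### Proofs of the corollaries

**Lemma A.6.** *Suppose that the largest scale in $\theta_0$ is one and that its locations $\mu_j$ at $\mathbf x$ are at least one apart. If $\mu_l'$ are the locations of $\theta$ at $\mathbf x$, then for each $j$,*

$$h(\mathbf x;\theta_0,\theta)\gtrsim\min\big(1,\min_l|\mu_l'-\mu_j|\big).$$

*Proof.* For distinct pairs $(\mu,\sigma)$, the functions $f_{\mu,\sigma}$, $\partial_\mu f_{\mu,\sigma}$ and $\partial_\sigma f_{\mu,\sigma}$ are linearly independent over $\mathbb R$. For a single pair, this follows from parity and integration. For several normal components, polynomial multiples of distinct Gaussians are independent. For $t_\nu$, a nonzero combination belonging to one pair is a real polynomial of degree at most two divided by $\{\nu\sigma^2+(y-\mu)^2\}^{(\nu+3)/2}$. Its continuation is unbounded at $\mu+\mathrm i\sqrt\nu\,\sigma$, where the terms of the other pairs are regular.

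Suppose that the ratio of the two sides tends to zero along a sequence. Then $h\to0$, so $\theta$ is eventually compatible. Form clusters as in Lemma A.2, and pass to a subsequence along which their recentered parameters converge. By (A.1), each cluster has $L_1$ norm $O(h)$, so its limit vanishes.

By linear independence, each of the $m$ distinct true components is matched in the limit by a component of $\theta$. The matching must be a bijection, and it preserves the limiting proportions. A first-order expansion and linear independence now bound the $L_1$ norm of each cluster below by a constant times its parameter differences. This is a contradiction. ∎

**Proof of Corollary 3.1:** For the first claim, apply (2.5) on $\Theta_n$ with $\min(\delta/2,1)$ in place of $\delta$. Let $t_n\to\infty$ so slowly that the right side is eventually below $J_n^2\{(1+\delta)k_n\}$.

For the second, suppose that $J_n\{(1-\delta)k_n\}$ is bounded along a subsequence. Theorem 2.3(b), with a fixed large $t$, then gives $(k_n,e^{-t}/4)$-confusable pairs at distance at least $\eta_n$. An estimate of accuracy $\eta_n/2$ would distinguish them. ∎

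**Proof of Corollary 3.2:** The first claim follows from (2.4) and $\rho_\lambda(h)\ge\lambda h-\lambda^2/2$.

For the second, fix $j$. Apply the design condition to the differences between the true coefficients and to the vectors $\hat\beta_l-\beta_j$. These give at most $m^2$ directions. So at $n/2$ or more design points, the true locations are at least $\sigma$ apart and $|\mathbf x_i^T(\hat\beta_l-\beta_j)|\ge\eta\|\hat\beta_l-\beta_j\|$ for all $l$. Apply Lemma A.6 at those points, and use the first claim. ∎

**Proof of Corollary 3.3:** Consider a sequence of parameters that leaves every compact subset of $\Theta$. Along a subsequence, one of two things happens. The scales may tend to zero or infinity, in which case $h_i\to1$ for all $i$. Otherwise the scales converge and some $\beta_j$ diverges in a limiting direction $\mathbf u$. Then $\liminf h_i\ge\pi_*$ whenever $\mathbf x_i^T\mathbf u\ne0$.

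In both cases, along this subsequence,

$$\liminf\Delta_{(1+\delta)k}\ge\frac{\pi_*g-2(1+\delta)k}{\sqrt g}>\sqrt B .$$

So the set of parameters satisfying (2.6) is compact.

Conversely, choose $\mathbf u\ne0$ with $\mathbf x_i^T\mathbf u\ne0$ at exactly $g$ points. Moving the component of proportion $\pi_*$ any distance along $\mathbf u$ gives $\sum h_i\le\pi_*g=2s$. Hence $\Delta_s=0$, and Theorem 2.3(a) applies. ∎
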